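\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Bset}{\mathbb{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\y}{\bm{y}_N}
\newcommand{\g}{\bm{g}}
\newcommand{\A}{\bm{A}}
\newcommand{\T}{^{\intercal}}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}

\title{A Short Proof of the Uniform Error Bound\\ for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform error bound of Lederer, Umlauft and Hirche extends the confidence
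intervals of Gaussian process regression from a grid to a compact set. The
laborious step in its proof is a modulus of continuity for the posterior
standard deviation, for which matrix norm estimates and infinite-dimensional
feature vectors have been used. We give a complete elementary proof in which this
step takes one line: the prediction made at one point is tried as a prediction at
another, and the triangle inequality is applied. The theorem follows with its
original constants, and also with the smaller, data-independent modulus found
later. In a separate argument, based on Gaussian isoperimetry, we show that the
modulus can be deleted from the bound without increasing any other term.
\end{abstract}

\section{Introduction}

A controller that relies on a learned model may evaluate it at any state the
system visits. A safety guarantee therefore needs an error bound that is valid at
all states simultaneously. For Gaussian process (GP) regression, Lederer, Umlauft
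and Hirche \cite[Theorem~3.1]{LUH19} obtained such a bound from the prior
distribution and the Lipschitz constants of the kernel and the unknown function.

Their argument controls the error on a finite grid and then moves from an
arbitrary point to a nearby grid point. This requires knowing how much the
posterior standard deviation can change over a short distance. The formula for it
is the square root of a difference involving an inverse Gram matrix, and the main
computation in \cite{LUH19} is spent on this expression. The shorter proof in
\cite{LUH23} passes the task to a lemma about feature vectors from \cite{CBK20}.

Our main contribution is a proof of the whole theorem that needs neither the
computation nor the lemma. The posterior standard deviation is the smallest root
mean square error of a linear predictor, so trying any predictor bounds it from
above. We try the predictor that belongs to the neighboring point. The complete
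proof uses only Pythagoras' theorem, the triangle and Cauchy--Schwarz
inequalities, and a union bound over Gaussian tails. As a complement, we show that
the modulus of continuity need not appear in the error bound at all. This stronger
statement uses a deeper tool, and the short proof does not depend on it.

Section~\ref{sec:background} fixes the setting and reviews earlier proofs.
Section~\ref{sec:bound} states and discusses the two results. Their proofs are in
Appendices~\ref{app:main} and~\ref{app:free}.

\section{Background}
\label{sec:background}

\subsection{Gaussian Process Regression and Uniform Error Bounds}

Let $k$ be a covariance kernel on a nonempty compact set
$\Xset\subset\Rset^d$.\footnote{Notation: $\|\cdot\|$ is the Euclidean norm or the
induced matrix norm, $\rms{U}=(E[U^2])^{1/2}$ for a random variable $U$, and
$\Phi$ is the standard normal distribution function. The kernel has Lipschitz
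constant $L_k$ if $|k(\x,\z)-k(\x',\z)|\le L_k\|\x-\x'\|$ for all
$\x,\x',\z\in\Xset$. A function $h$ has modulus of continuity $\omega$ if
$|h(\x)-h(\z)|\le\omega(\tau)$ whenever $\|\x-\z\|\le\tau$. A $\tau$-grid is a
subset of $\Xset$ that comes within distance $\tau$ of every point of $\Xset$, and
the covering number $M(\tau,\Xset)$ is the least size of a $\tau$-grid; see also
Remark~\ref{rem:centers}.}
Fix inputs $\x_1,\ldots,\x_N\in\Xset$, and collect noisy observations of an
unknown function $f:\Xset\to\Rset$ at these inputs in $\y\in\Rset^N$. Write
$\bm{k}(\x)=[k(\x,\x_i)]_{i=1}^N$ and
$\A=[k(\x_i,\x_j)]_{i,j=1}^N+\sigma_n^2\bm{I}_N$, where $\sigma_n^2\ge0$ is the
noise variance. As in \cite{LUH19}, the matrix $\A$ is taken to be invertible,
which is automatic for $\sigma_n^2>0$. The posterior mean and variance are
\cite{RW06}
\begin{align}
\nu_N(\x)=\bm{k}(\x)\T\A^{-1}\y,\qquad
\sigma_N^2(\x)=k(\x,\x)-\bm{k}(\x)\T\A^{-1}\bm{k}(\x).
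\label{eq:posterior}
\end{align}
We are interested in guarantees of the following kind.
\begin{definition}
A function $\eta$ is a probabilistic uniform error bound on $\Xset$ at level
$\delta\in(0,1)$ if, with probability at least $1-\delta$, the inequality
$|f(\x)-\nu_N(\x)|\le\eta(\x)$ holds for all $\x\in\Xset$ at once.
\end{definition}

\subsection{Related Work}

Srinivas et al.\ \cite{SKKS12} combined Gaussian tails on a grid with Lipschitz
continuity of the sample function to analyze bandit algorithms. In \cite{LUH19},
continuity estimates for $\nu_N$ and $\sigma_N$ turn this method into a bound on
all of $\Xset$. The estimate for $\sigma_N$ passes to the variance, factors a
difference of quadratic forms, and bounds three norms separately, which yields a
modulus that grows with $N$. The variant in \cite{LUH21} also works with the
variance. We keep the grid step of \cite{SKKS12,LUH19} and the one-line estimate
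for $\nu_N$ of \cite{LUH19}.

Curi, Berkenkamp and Krause \cite[Lemma~12]{CBK20} removed the dependence on $N$
by showing that
\begin{align}
|\sigma_N(\x)-\sigma_N(\z)|\le\sqrt{k(\x,\x)+k(\z,\z)-2k(\x,\z)}.
\label{eq:metric}
\end{align}
They use a formula from \cite{KK18} to write $\sigma_N$ as a weighted norm of
infinite-dimensional feature vectors. The shortest earlier proof of the error
bound that we know, \cite[Theorem~1, Lemmas~1 and~2]{LUH23}, quotes
\eqref{eq:metric} and deduces the modulus $\sqrt{2L_k\tau}$. Thus neither
\eqref{eq:metric} nor this modulus is new here.

Another standard route to \eqref{eq:metric} computes the posterior covariance of
two points, checks that conditioning does not increase the variance of an
increment, and applies the reverse triangle inequality. Increment estimates of
this kind underlie the chaining bound for noise-free data in
\cite[Lemma~3]{WZWN26}. Our argument does without the posterior covariance and the
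comparison of increments. It joins two classical facts: the kriging predictor is
the best linear predictor \cite[Section~1.2]{Stein99}, and the distance to a set
is $1$-Lipschitz.

The bounds in \cite{LUH19,LUH21,LUH23,WZWN26}, and those for non-Gaussian noise in
\cite{TMLFL26}, all have a discretization term that grows with the confidence
parameter. We are not aware of an earlier result that deletes this part of the
bound in \cite{LUH19} and keeps the other constants. Our tool for doing so is the
isoperimetric inequality of Borell \cite{Borell75} and of Sudakov and Tsirelson
\cite{ST78}.

\section{Probabilistic Uniform Error Bound}
\label{sec:bound}

Section~\ref{subsec:main} presents the theorem of \cite{LUH19} and the idea of its
short proof. Section~\ref{subsec:free} presents the bound without the modulus of
continuity.

\subsection{Exploiting Optimality of the Posterior Mean}
\label{subsec:main}

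We work in the Bayesian model of \cite{LUH19}.
\begin{assumption}
\label{ass:gp}
The function $f$ is drawn from $\mathcal{GP}(0,k)$, and $y_i=f(\x_i)+\epsilon_i$,
where the $\epsilon_i\sim\mathcal{N}(0,\sigma_n^2)$ are independent of each other
and of $f$.
\end{assumption}
The next statement is \cite[Theorem~3.1]{LUH19}, with the improved modulus of
\cite{LUH23} inserted as the middle term of \eqref{eq:omega}.
\begin{theorem}
\label{th:main}
Let Assumption~\ref{ass:gp} hold, and let $k$ and $f$ have Lipschitz constants
$L_k$ and $L_f$ on $\Xset$. Then $\nu_N$ has a Lipschitz constant $L_{\nu_N}$, and
$\sigma_N$ a modulus of continuity $\omega_{\sigma_N}$, satisfying
\begin{align}
L_{\nu_N}&\le L_k\sqrt{N}\,\|\A^{-1}\y\|,\label{eq:Lnu}\\
\omega_{\sigma_N}(\tau)&\le\sqrt{2\tau L_k}
\le\sqrt{2\tau L_k\Bigl(1+N\|\A^{-1}\|\max_{\x,\x'\in\Xset}k(\x,\x')\Bigr)}.
\label{eq:omega}
\end{align}
For any Lipschitz constant $L_{\nu_N}$ of $\nu_N$, any modulus $\omega_{\sigma_N}$
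of $\sigma_N$, and any $\delta\in(0,1)$ and $\tau>0$, put
\begin{align}
\beta(\tau)=2\log\frac{M(\tau,\Xset)}{\delta},\qquad
\gamma(\tau)=(L_{\nu_N}+L_f)\tau+\sqrt{\beta(\tau)}\,\omega_{\sigma_N}(\tau).
\end{align}
Then
\begin{align}
P\Bigl(|f(\x)-\nu_N(\x)|\le\sqrt{\beta(\tau)}\,\sigma_N(\x)+\gamma(\tau),\
\forall\x\in\Xset\Bigr)\ge1-\delta.
\label{eq:bound}
\end{align}
\end{theorem}
The idea of the proof is that $\nu_N(\z)$ cannot predict $f(\x)$ better than
$\nu_N(\x)$ does. Hence
\begin{align*}
\sigma_N(\x)\le\rms{f(\x)-\nu_N(\z)}\le\rms{f(\x)-f(\z)}+\sigma_N(\z).
\end{align*}
This line and its mirror image are \eqref{eq:metric}. Since one predictor is used
at both points, we never have to ask how the weights $\A^{-1}\bm{k}(\x)$ vary with
$\x$. The only increment to be estimated is one of the prior, which explains why
the modulus does not depend on the data. Appendix~\ref{app:main} gives the entire
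proof, starting from \eqref{eq:posterior} and including the law of the error and
the Gaussian tail bound.

\begin{remark}
\label{rem:event}
The constant $L_f$ may depend on the sample. The proof exhibits one event of
probability at least $1-\delta$ on which the bound holds for every Lipschitz
constant of $f$. If a given number $L_f$ is a Lipschitz constant only with
probability $1-\delta_L$, as in \cite[Theorem~3.2]{LUH19}, the bound therefore
holds with probability at least $1-\delta-\delta_L$. The event is determined by
$f-\nu_N$, which is jointly Gaussian with $\y$ and uncorrelated with it, hence
independent of it. So \eqref{eq:bound} also holds conditionally on the data.
\end{remark}

\subsection{Removing the Modulus of Continuity}
\label{subsec:free}

The term $\sqrt{\beta(\tau)}\,\omega_{\sigma_N}(\tau)$ dominates $\gamma(\tau)$ in
the simulation of \cite[Section~5.1]{LUH19}. It arises because each ball of the
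covering is represented by its center. Treating the ball as a whole avoids it.
\begin{theorem}
\label{th:free}
In the setting of Theorem~\ref{th:main}, suppose that $\Xset$ is covered by $M$
closed balls of radius $\tau$ with arbitrary centers in $\Rset^d$, and put
$\beta=2\log(M/\delta)$. Then
\begin{align}
P\Bigl(|f(\x)-\nu_N(\x)|\le\sqrt{\beta}\,\sigma_N(\x)+(L_{\nu_N}+L_f)\tau,\
\forall\x\in\Xset\Bigr)\ge1-\delta.
\end{align}
\end{theorem}
The reason is the symmetry of the error distribution. On a single ball, the
outcomes that violate the bound from above are far, in Gaussian space, from their
negatives, which violate it from below. By isoperimetry both sets are small. This
adapts the familiar argument that an odd Lipschitz function of a Gaussian vector
concentrates around zero. We offer Theorem~\ref{th:free} as a stronger result, and
do not claim that its proof is elementary.

\begin{remark}
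\label{rem:centers}
The definition of the covering number in \cite{LUH19} does not say where the
centers lie. The proof there evaluates $f:\Xset\to\Rset$ at them, so they belong
to $\Xset$. This is our convention in Theorem~\ref{th:main}, and it is explicit in
\cite{TMLFL26}. For convex $\Xset$ the choice makes no difference, since centers
can be projected onto $\Xset$. For other sets, outside centers can give a smaller
covering number, and Theorem~\ref{th:free} shows that \eqref{eq:bound} remains true
with that number.
\end{remark}

\section{Conclusion}

Trying the prediction at one point as a prediction at a nearby point reduces the
continuity of the posterior standard deviation to the triangle inequality. The
uniform error bound of \cite{LUH19} then has a short proof with no auxiliary
lemmas. If Gaussian isoperimetry is admitted, the same bound holds with only the
Lipschitz part of the discretization term.

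\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\|\bm{k}(\x)-\bm{k}(\z)\|\le L_k\sqrt{N}\|\x-\z\|$, the Cauchy--Schwarz
inequality gives \eqref{eq:Lnu}.

Let $e=f-\nu_N$. From $E[\y\y\T]=\A$ and $E[f(\x)\y]=\bm{k}(\x)$ we get
$E[e(\x)\y]=\bm{0}$. Thus $e(\x)$ is orthogonal in $L^2$ to every $\nu_N(\z)$, and
it is a centered Gaussian variable with variance $E[e(\x)f(\x)]=\sigma_N^2(\x)$.
Pythagoras' theorem for $f(\x)-\nu_N(\z)=e(\x)+(\nu_N(\x)-\nu_N(\z))$ and the
triangle inequality give
\begin{align}
\sigma_N(\x)\le\rms{f(\x)-\nu_N(\z)}\le\rms{f(\x)-f(\z)}+\sigma_N(\z).
\end{align}
The same holds with $\x$ and $\z$ exchanged, so \eqref{eq:omega} follows from
\begin{align}
\rms{f(\x)-f(\z)}^2=\bigl(k(\x,\x)-k(\z,\x)\bigr)+\bigl(k(\z,\z)-k(\x,\z)\bigr)
\le2L_k\|\x-\z\|.
\end{align}

Put $t=\sqrt{\beta(\tau)}$. For independent standard normal variables $Z,Z'$,
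polar coordinates give
\begin{align}
P(|Z|>t)\le P(Z^2+Z'^2>t^2)=\exp(-t^2/2),
\label{eq:tail}
\end{align}
which equals $\delta/M(\tau,\Xset)$. By the union bound, with probability at least
$1-\delta$ we have $|e(\z)|\le t\sigma_N(\z)$ at all points $\z$ of a smallest
$\tau$-grid. On this event, take any $\x\in\Xset$ and a grid point $\z$ with
$\|\x-\z\|\le\tau$. Then
\[
|e(\x)|\le t\sigma_N(\z)+(L_{\nu_N}+L_f)\tau\le t\sigma_N(\x)+\gamma(\tau).
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:free}}
\label{app:free}

We use the Gaussian isoperimetric inequality in the following form.
\begin{lemma}[\cite{Borell75,ST78}]
\label{lem:iso}
Let $\mu$ be the standard Gaussian measure on $\Rset^m$, let $\Bset$ be a Borel set
with $\mu(\Bset)\ge\Phi(a)$ for some $a\in\Rset$, and let $t>0$. Then the set
$\Bset_t$ of points at distance less than $t$ from $\Bset$ satisfies
$\mu(\Bset_t)\ge\Phi(a+t)$.
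\end{lemma}
It implies that, up to half its range, a Gaussian vector obeys the tail bound of a
single coordinate.
\begin{lemma}
\label{lem:range}
Let $(e(\x))_{\x\in\Sset}$ be a centered Gaussian vector indexed by a nonempty
finite set, with standard deviations $\sigma(\x)$ and range
$R=\max_{\Sset}e-\min_{\Sset}e$. For every $t>0$,
\begin{align}
P\bigl(|e(\x)|\le t\sigma(\x)+R/2,\ \forall\x\in\Sset\bigr)\ge1-2\Phi(-t).
\end{align}
\end{lemma}
\begin{proof}
We may write $e(\x)=\bm{a}_{\x}\T\bm{\xi}$, where $\bm{\xi}$ has law $\mu$ and
$\|\bm{a}_{\x}\|=\sigma(\x)$. Define the open set
\[
\Bset=\bigl\{\g\in\Rset^m:\ \text{there is }\x\in\Sset\text{ with }
(\bm{a}_{\x}+\bm{a}_{\z})\T\g>2t\sigma(\x)\text{ for all }\z\in\Sset\bigr\}.
\]
If $e(\x)>t\sigma(\x)+R/2$, then $e(\x)+e(\z)\ge2e(\x)-R>2t\sigma(\x)$ for all
$\z$, so $\bm{\xi}\in\Bset$. Likewise, $-e(\x)>t\sigma(\x)+R/2$ implies
$-\bm{\xi}\in\Bset$. It therefore suffices to show $\mu(\Bset)\le\Phi(-t)$.

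Let $\g,\g'\in\Bset$, with witnesses $\x,\x'$. Take $\z=\x'$ in the inequality for
$\g$ and $\z=\x$ in the inequality for $\g'$, and add:
\[
(\bm{a}_{\x}+\bm{a}_{\x'})\T(\g+\g')>2t\bigl(\sigma(\x)+\sigma(\x')\bigr)
\ge2t\|\bm{a}_{\x}+\bm{a}_{\x'}\|.
\]
The strict inequality forces $\bm{a}_{\x}+\bm{a}_{\x'}\ne\bm{0}$, so
$\|\g+\g'\|>2t$ by the Cauchy--Schwarz inequality. Hence $\Bset_t$ and $-\Bset_t$
are disjoint, and $\mu(\Bset_t)\le1/2$ by symmetry. If $\mu(\Bset)>\Phi(-t)$, then
Lemma~\ref{lem:iso} would give $\mu(\Bset_t)>1/2$, a contradiction.
\end{proof}
It remains to apply this estimate on each ball of the covering.
\begin{proof}[Proof of Theorem~\ref{th:free}]
Put $t=\sqrt{\beta}$, so that $2\Phi(-t)\le\delta/M$ by \eqref{eq:tail}. As in
Appendix~\ref{app:main}, $e=f-\nu_N$ is a centered Gaussian process with standard
deviation $\sigma_N$. Let $L\le L_{\nu_N}+L_f$ be the least Lipschitz constant of
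$e$.

Fix a ball of the covering that meets $\Xset$, and choose nonempty finite sets
$\Sset_1\subseteq\Sset_2\subseteq\cdots$ whose union is a dense subset of its
intersection with $\Xset$. The range of $e$ on $\Sset_j$ is at most $2L\tau$. By
Lemma~\ref{lem:range}, each of the events
\[
\bigl\{|e(\x)|\le t\sigma_N(\x)+L\tau,\ \forall\x\in\Sset_j\bigr\},
\qquad j=1,2,\ldots,
\]
has probability at least $1-\delta/M$. These events decrease, so the same is true
of their intersection. On the intersection, the inequality extends to all points
of $\Xset$ in the ball, because $e$ and $\sigma_N$ are continuous. A union bound
over the $M$ balls completes the proof.
\end{proof}

\end{document}
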